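\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}

\begin{document}

\title{A short proof that inserting a vertex is almost a rank-one update of the graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Inserting a vertex into a neighbourhood graph changes its normalized graph Laplacian by a matrix that is nearly of rank one. This theorem of Mitz, Sharon and Shkolnisky underlies their method for out-of-sample extension. In this paper, we prove it by completing a square. The proof consists of one matrix identity and two elementary norm bounds. It gives absolute constants, needs no upper bound on the number of neighbours, and exhibits the rank-one matrix explicitly. We also show by examples that the rate in the theorem is optimal, and that it can fail if the insertion removes old edges.
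\end{abstract}

\section{Introduction}

Many methods of data analysis, such as Laplacian eigenmaps~\cite{belkin} and spectral clustering~\cite{luxburg}, represent a dataset by a few eigenvectors of a graph Laplacian. These eigenvectors are costly to compute, so when a new sample arrives one prefers to update them. Available approaches include the Nystr{\"o}m extension~\cite{bengio} and methods that track the leading eigenspace of an evolving graph~\cite{dhanjal,eini}.

Our subject is the approach of Mitz, Sharon and Shkolnisky~\cite{mss}, who treat the arrival of a sample as a rank-one update. It is justified by their main theorem~\cite[Theorem~3.1]{mss}: if each vertex has at least $k$ neighbours, then the change $\Delta L$ in the graph Laplacian has one singular value equal to $1+O(1/k)$, and all the others are $O(1/k)$. (Our numbering and comments refer to the arXiv version of~\cite{mss}.) Related estimates bound the norm of the whole difference of two normalized Laplacians~\cite[Lemma~11]{keriven}, or the change in the spectrum when one random sample is left out~\cite{li}. We know of no proof of the theorem itself besides the original one.

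That proof views $\Delta L$ as a perturbation of its diagonal. The off-diagonal part has norm of order $k^{-1/2}$, which is too large for a first order bound. The argument therefore uses a second order expansion of the singular values, three lemmas on the sizes of the entries, and a count of the nonzero entries. The expansion~\cite[Theorem~3.3]{mss} also leaves two points open. It requires distinct diagonal entries, which $\Delta L$ need not have, and its constant depends on the diagonal, hence possibly on $k$.

We instead compare $\Delta L$ with a rank-one matrix that has the same off-diagonal entries in the row and column of the new vertex. All terms of order $k^{-1/2}$ then cancel exactly, and what remains is bounded directly. No expansion or counting is needed, and no perturbation theorem is quoted.

The tools are classical. Our rank-one matrix is essentially the one removed by a step of Gaussian elimination, or equivalently a Nystr{\"o}m approximation~\cite{williams} of $\Delta L$ from one column. Writing a change of degrees as a diagonal scaling close to the identity is standard for random graphs, see e.g.,~\cite{oliveira,joseph}. The last inequality in~\eqref{eq:B} below is the usual proof that a normalized weight matrix has norm at most one~\cite[Chapter~1]{chung}, and the mean value estimate of the weights follows~\cite{mss}. Our contribution is the observation that these tools suffice.

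In Section~\ref{sec:main}, we state and prove the theorem. Section~\ref{sec:examples} contains two examples that mark its limits and are not needed for the proof. Section~\ref{sec:conclusions} concludes the paper.

\section{Inserting a vertex into the graph} \label{sec:main}

This section first recalls the setting of~\cite{mss}. We then state the theorem with explicit constants, and prove it.

\subsection{Preliminaries and problem formulation} \label{sec:prel}

Let $\mathcal{X}=\{x_1,\ldots,x_n\}$ be a set of points in a Euclidean space, and let $x_0$ be a new point. The pairs of points carry weights $w_{ij}=w_{ji}\ge 0$, $0\le i,j\le n$. The degrees before and after the insertion of $x_0$, assumed to be positive, are
\[
d_i=\sum_{j=1}^n w_{ij} \quad (1\le i\le n), \qquad
d_i'=\sum_{j=0}^n w_{ij} \quad (0\le i\le n).
\]
As in~\cite{mss}, the graph Laplacian is the symmetrically normalized weight matrix, and before its insertion $x_0$ is an isolated vertex with diagonal entry $1$. The two graph Laplacians are thus
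\[
L_0=\begin{pmatrix} 1 & 0\\ 0 & A\end{pmatrix}
\quad\text{with}\quad
A=\Bigg(\frac{w_{ij}}{\sqrt{d_id_j}}\Bigg)_{i,j=1}^n,
\qquad\text{and}\qquad
L_1=\Bigg(\frac{w_{ij}}{\sqrt{d_i'd_j'}}\Bigg)_{i,j=0}^n .
\]
The problem is to estimate the singular values $\sigma_1\ge\cdots\ge\sigma_{n+1}$ of $\Delta L=L_1-L_0$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix.

In the \emph{$\delta$-neighbourhood model} of~\cite{mss}, $x_i$ and $x_j$ are neighbours if $\norm{x_i-x_j}<\delta$. Neighbours have weight $w_{ij}=g(\norm{x_i-x_j})$, and all other weights are zero. The kernel $g$ satisfies, for some $M>0$,
\begin{equation} \label{eq:kernel}
g(0)>0, \qquad \abs{g'}<M \ \text{ on } [0,\delta), \qquad \delta<\frac{g(0)}{2M}.
\end{equation}
Each vertex of the graph on $\mathcal{X}\cup\{x_0\}$ has at least $k\ge1$ neighbours. By the definition, a vertex is its own neighbour, but our proof is unchanged if loops are omitted. It is further assumed in~\cite{mss} that no vertex has more than $c_1k$ neighbours, for a constant $c_1$. We do not need this assumption.

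\subsection{The update is almost of rank one}

The estimates depend only on the largest share that the new vertex has in any degree,
\begin{equation} \label{eq:theta}
\theta=\max_{0\le i\le n}\frac{w_{0i}}{d_i'} \in [0,1].
\end{equation}

\begin{theorem} \label{thm:main}
For any weights as in Section~\ref{sec:prel},
\[
\abs{\sigma_1(\Delta L)-1}\le 3\theta
\qquad\text{and}\qquad
\sigma_i(\Delta L)\le 2\theta, \quad i\ge2 .
\]
In the $\delta$-neighbourhood model $\theta\le 3/k$, and therefore
\begin{equation} \label{eq:main}
\abs{\sigma_1(\Delta L)-1}\le \frac{9}{k}
\qquad\text{and}\qquad
\sigma_i(\Delta L)\le \frac{6}{k}, \quad i\ge2 .
\end{equation}
\end{theorem}

\begin{remark}
In~\cite{mss}, the conclusion is written as $\sigma_1=1-\beta/k$ and $\sigma_i=\beta/k$, with $\beta$ independent of $k$. The proof and the application given there treat these formulas as the order estimates $\sigma_1=1+O(1/k)$ and $\sigma_i=O(1/k)$. This is what~\eqref{eq:main} provides, for every $k$. Read as exact equalities, the formulas are false, as we show in Section~\ref{sec:sharp}.
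\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We complete a square, bound the remainder, and read off the singular values.

\begin{proof}
Separating the row and column of $x_0$, write
\begin{equation} \label{eq:blocks}
\Delta L=\begin{pmatrix} a-1 & b^T\\ b & -B\end{pmatrix},
\qquad
a=\frac{w_{00}}{d_0'}, \quad
b_i=\frac{w_{0i}}{\sqrt{d_0'd_i'}}, \quad
B_{ij}=\Bigg(1-\sqrt{\frac{d_id_j}{d_i'd_j'}}\Bigg)A_{ij}.
\end{equation}
Then,
\begin{equation} \label{eq:square}
\Delta L=-uu^T+E,
\qquad\text{where}\qquad
u=\begin{pmatrix}1\\-b\end{pmatrix}, \quad
E=\begin{pmatrix} a & 0\\ 0 & bb^T-B\end{pmatrix}.
\end{equation}

By~\eqref{eq:theta}, we have $0\le a\le\theta$ and
\begin{equation} \label{eq:b}
\norm{b}^2=\sum_{i=1}^n\frac{w_{0i}}{d_i'}\cdot\frac{w_{0i}}{d_0'}
\le\theta\sum_{i=1}^n\frac{w_{0i}}{d_0'}\le\theta .
\end{equation}
Also, $d_i/d_i'=1-w_{0i}/d_i'$ lies in $[1-\theta,1]$, so $0\le B_{ij}\le\theta A_{ij}$. Hence, for every $y\in\mathbb{R}^n$,
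\begin{equation} \label{eq:B}
\abs{y^TBy}
\le\theta\sum_{i,j=1}^n w_{ij}\frac{\abs{y_i}\abs{y_j}}{\sqrt{d_id_j}}
\le\frac{\theta}{2}\sum_{i,j=1}^n w_{ij}\bigg(\frac{y_i^2}{d_i}+\frac{y_j^2}{d_j}\bigg)
=\theta\norm{y}^2 .
\end{equation}
As $B$ is symmetric, $\norm{B}\le\theta$. Thus $\norm{E}\le\max\{a,\norm{b}^2+\norm{B}\}\le2\theta$.

Since $\sigma_1=\norm{\Delta L}$ and $\norm{uu^T}=1+\norm{b}^2$, the triangle inequality gives $\abs{\sigma_1-1}\le\norm{b}^2+\norm{E}\le3\theta$. The plane spanned by the first two right singular vectors of $\Delta L$ contains a unit vector $z$ orthogonal to $u$. Therefore, for $i\ge2$,
\[
\sigma_i\le\sigma_2\le\norm{\Delta L\,z}=\norm{Ez}\le2\theta .
\]

Finally, in the $\delta$-neighbourhood model, \eqref{eq:kernel} and the mean value theorem show that the weight of any pair of neighbours is within $M\delta<g(0)/2$ of $g(0)$. So $w_{0i}\le 3g(0)/2$ and $d_i'\ge k\,g(0)/2$ for all $i$, and $\theta\le3/k$.
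\end{proof}

\begin{remark}
Algorithm~2 of~\cite{mss} obtains its update $\rho vv^T$ by computing the dominant eigenpair of $\Delta L$. By~\eqref{eq:square}, the explicit choice $\rho=-\norm{u}^2$, $v=u/\norm{u}$ already achieves $\norm{\Delta L-\rho vv^T}\le6/k$.
\end{remark}

\section{Examples} \label{sec:examples}

We give two examples on the real line, both with the constant kernel $g=1$. We denote by $\mathbf{1}_P$ the indicator vector of a set of vertices $P$.

\subsection{The rate is optimal} \label{sec:sharp}

Take $\delta=1$, so that~\eqref{eq:kernel} holds with $M=1/4$. For $k\ge2$, let $\mathcal{X}=P\cup Q$, where $P\subset(-1,-\frac12)$ and $Q\subset(\frac12,1)$ have $k-1$ points each, and let $x_0=0$. The old graph consists of two cliques, and $x_0$ is joined to all of their vertices. Thus $d_i=k-1$ and $d_i'=k$ for $i\ge1$, while $d_0'=2k-1$. The assumptions of~\cite{mss} hold, with $c_1$ bounded independently of $k$.

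The vectors $q_\pm=(\mathbf{1}_P\pm\mathbf{1}_Q)/\sqrt{2k-2}\in\mathbb{R}^n$ are orthonormal, and the blocks in~\eqref{eq:blocks} are
\[
a=\frac{1}{2k-1}, \qquad
b=\sqrt{\frac{1-a}{k}}\;q_+, \qquad
B=\frac1k A=\frac1k\big(q_+q_+^T+q_-q_-^T\big).
\]
Consequently,
\[
-\Delta L=yy^T+zz^T,
\qquad
y=\begin{pmatrix}\sqrt{1-a}\\ -q_+/\sqrt{k}\end{pmatrix}, \quad
z=\begin{pmatrix}0\\ q_-/\sqrt{k}\end{pmatrix}.
\]
Since $y$ and $z$ are orthogonal,
\[
\sigma_1=1+\frac1k-\frac{1}{2k-1}\ge1+\frac{1}{3k}, \qquad
\sigma_2=\frac1k, \qquad
\sigma_i=0, \quad i\ge3 .
\]
Both bounds in~\eqref{eq:main} are therefore sharp up to their constants.

In this example $\sigma_1>1$ and $\sigma_2\ne\sigma_3$, so no single $\beta$ satisfies the equalities of~\cite[Theorem~3.1]{mss} literally. The example also excludes the upper bound $\sigma_1<1-C/k$, with $C>0$, that appears near the end of the proof in~\cite{mss}. That bound comes from a sign slip in combining the terms $-1/(c_1ck)$ and $+\widetilde{c}/k$ there.

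\subsection{The old edges must be kept}

The first part of Theorem~\ref{thm:main} applies to $k$-nearest neighbours graphs too, provided that the insertion keeps the old edges, as the argument of~\cite{mss} also presumes. If the graph is rebuilt instead, the rate $1/k$ can fail.

For $k\ge2$, let $P\subset(-\frac14,0)$ have $k$ points, and let $Q\subset(1,\frac54)$ have $k+1$ points, the smallest of which is $q$. Set $\mathcal{X}=P\cup Q$ and $x_0=0$. Join each point, by undirected edges, to itself and to the $k$ other points nearest to it. The old graph consists of the cliques $P$ and $Q$ and of all edges between $P$ and $q$. In it, $q$ has degree $2k+1$ and the other vertices have degree $k+1$. The rebuilt graph consists of the disjoint cliques $P\cup\{x_0\}$ and $Q$, and all of its degrees are $k+1$.

It follows that $\Delta L$ vanishes on $P\times P$, that $(\Delta L)_{qq}>0$, and that $(\Delta L)_{pq}=-((k+1)(2k+1))^{-1/2}$ for $p\in P$. The unit vector $y=(\mathbf{1}_P/\sqrt{k}-\mathbf{1}_{\{q\}})/\sqrt2\in\mathbb{R}^{n+1}$ thus satisfies
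\[
y^T\Delta L\,y\ge\sqrt{\frac{k}{(k+1)(2k+1)}}\ge\frac{1}{\sqrt{6k}} .
\]
So the largest eigenvalue of $\Delta L$ is at least $1/\sqrt{6k}$. The smallest is at most $(\Delta L)_{00}=-k/(k+1)\le-\frac12$. Hence $\sigma_2(\Delta L)\ge1/\sqrt{6k}$.

\section{Conclusions} \label{sec:conclusions}

We derived the theorem of Mitz, Sharon and Shkolnisky from the identity~\eqref{eq:square} and the two bounds~\eqref{eq:b} and~\eqref{eq:B}. The argument shows that inserting a vertex is almost a rank-one update whenever the new vertex contributes a small share of every degree and the old weights are kept. The kernel and the geometry of the data serve only to bound this share by $3/k$.

\end{document}
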